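\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xs}{x^\star}
\newcommand{\dmax}{d_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{Cascade}}
\newcommand{\kometo}{\texttt{Kometo}}

\title{The exact cost of adaptivity in multi-fidelity optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a locally smooth function from biased evaluations,
under a total cost $\Lambda$, when neither the smoothness nor the relation
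between cost and bias is known. The \kometo{} algorithm of Fiegel, Gabillon and
Valko is guaranteed to match a tuned learner whose budget is divided by
$\log^2\Lambda$ or $\log^3\Lambda$. We determine how much of this loss is
necessary. For an arbitrary family of problem classes whose bias decays at least
polynomially, each with its own target regret, we show that the budget needed to
meet all the targets is an explicit \emph{volume}, up to constant factors. We
then give a single parameter-free algorithm that improves the guarantee of
\kometo{} in every regime. Its loss is $1$, $\log\log\Lambda$, $\log\Lambda$,
$\log\Lambda\log\log\Lambda$ or $\log^2\Lambda$, depending on the regime. Each of
these factors is optimal: no randomized policy reduces its order on a set of
exponents of positive measure.
\end{abstract}

\section{Introduction}

Many objectives can be evaluated at several levels of accuracy. A model can be
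trained for more or fewer epochs, and a simulation can be run on a finer or
coarser mesh. A learner with budget $\Lambda$ then has to decide how finely to
search, how many candidates to keep, and how much to pay for each evaluation. The
right choices depend on the smoothness of the objective and on how fast the bias
decreases with the cost. Usually both are unknown.

\citet{fiegel} showed that this ignorance costs at most logarithmic factors.
Suppose for example that the bias at cost $c$ is $O(c^{-\alpha})$ and that the
near-optimality dimension is $d$. Their main theorem bounds the simple regret of
the parameter-free algorithm \kometo{} by
$O((\Lambda/\log^3\Lambda)^{-1/(d+1/\alpha)})$, and their lower bound is of order
$\Lambda^{-1/(d+1/\alpha)}$. That lower bound also applies to a learner who knows
all the parameters, so it cannot tell whether adaptation has a cost.

We close this gap. To each problem class and target regret we associate a set of
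\emph{tasks}, each consisting of a depth, a number of candidates and a fidelity.
Classes may share tasks. The budget needed to serve several classes at once turns
out to be the total cost of the \emph{union} of their tasks. Evaluating this
quantity gives the exact logarithmic factors, listed in Table~\ref{tab:price}.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{$d=0$}&\multicolumn{2}{c}{$0<d<\dmax$}
&\multicolumn{2}{c}{$d=\dmax$}\\
Bias&\kometo&$p(\Lambda)$&\kometo&$p(\Lambda)$&\kometo&$p(\Lambda)$\\
\midrule
(a) polynomial&$L^3$&$L$&$L^3$&$L^2$&$L^3$&$L$\\
(b) exponential&$L^2$&$L$&$L^3$&$L\log_2L$&$L^3$&$\log_2L$\\
(c) eventually zero&$L^2$&$1$&$L^3$&$L$&$L^3$&$1$\\
\bottomrule
\end{tabular}
\caption{The factor by which adaptation divides the budget, with
$L=\log_2\Lambda$. The \kometo{} columns restate Theorem~3 of \citet{fiegel}. The
other columns define the \emph{price} $p(\Lambda)$, which is sufficient
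(Theorem~\ref{thm:free}) and necessary (Theorems~\ref{thm:lb}
and~\ref{thm:price}).}
\label{tab:price}
\end{table}

\paragraph{Related work}
Optimization on a hierarchical partitioning with unknown smoothness was developed
by \citet{munos}, \citet{grill} and \citet{bartlett}. With $n$ exact evaluations
and $d>0$, the \texttt{SequOOL} algorithm of the last paper has regret
$O((n/\log^2n)^{-1/d})$. Row (c) of Table~\ref{tab:price} covers this case.
\citet{sen18,sen19} brought these methods to the multi-fidelity setting, using
information on the bias. \citet{fiegel} removed the need for that information,
and to our knowledge their guarantees are the best available in this model.

For Lipschitz objectives, \citet{feng} study polynomially decaying errors.
\citet{montbrun} nearly characterize the cost of \emph{certified} optimization
when a Lipschitz bound and the accuracy of each query are known. Their complexity
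is a sum over scales of a number of cells times a cost, as is our volume for a
single class. It does not address adaptation. For cumulative regret with noisy
single-fidelity feedback, adaptation has a polynomial cost \citep{locatelli}, and
\citet{hadiji} describes the admissible rates.

We use several ideas from earlier work. Exploring depth by depth using ranks, and
ending with a cross-validation, come from \citet{bartlett} and \citet{fiegel}.
Promoting the best candidates to the next fidelity is the principle of successive
halving \citep{karnin,jamieson,li}. Adding up the requirements of all dyadic cost
scales is reminiscent of the lower bound for universal restarts of \citet{luby}.
The almost-everywhere form of Theorem~\ref{thm:price} is modeled on the
redundancy bound of \citet{rissanen}.

\paragraph{Main contributions}
\begin{itemize}
\item We characterize, up to constants, the regret guarantees that can hold
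simultaneously over any family of classes (Theorems~\ref{thm:lb}
and~\ref{thm:ub}). Neither the number of near-optimal cells nor the bias needs a
parametric form. Without a regularity condition on the decay of the bias, the
characterization holds up to an iterated logarithm.
\item We give one deterministic parameter-free algorithm that attains all nine
prices of Table~\ref{tab:price} (Theorem~\ref{thm:free}).
\item We prove that these prices are necessary for randomized policies at almost
every value of the exponents (Theorem~\ref{thm:price}). This remains true when
the evaluations approximate the values of the target, and not only their order.
\end{itemize}

\section{Problem setting}

We use the model of \citet{fiegel}, with fidelities indexed by their cost. The
target is a function $f:\X\to\mathbb R$ with a maximizer $\xs$. A query is a pair
$(x,c)$ with $x\in\X$ and $c\ge1$. It costs $c$ and returns $f_c(x)$. There are
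unknown strictly increasing \emph{links} $g_c:\mathbb R\to\mathbb R$ and an
unknown cost-to-bias function $\Phi$ such that
$\|f-g_c\circ f_c\|_\infty\le\Phi(c)$. In particular,
\begin{equation}\label{eq:compare}
f_c(x)\ge f_c(x')\quad\Longrightarrow\quad f(x)\ge f(x')-2\Phi(c).
\end{equation}
A policy $\pi$ with budget $\Lambda$ chooses queries sequentially, possibly at
random, and never spends more than $\Lambda$. It then outputs a point
$x_\Lambda$, which it need not have queried. Its simple regret is
\[
r_\Lambda(\pi)=\mathbb E\,[f(\xs)-f(x_\Lambda)].
\]

\paragraph{Problem setting remarks}
In the notation of \citet{fiegel}, $f_c$ is the approximation at a fidelity $z_c$
whose cost $\lambda(z_c)$ is at most $c$. We charge the full amount $c$, so our
upper bounds hold for every cost function $\lambda$. Our lower bounds, like
theirs, use a cost function that takes every value, such as
$\lambda(z)=1/(1-z)$. The case of \emph{identity links}, where
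$\|f-f_c\|_\infty\le\Phi(c)$, is the bias model of \citet{sen18}.

\section{Assumptions}

\paragraph{Hierarchical partitioning}
The learner is given a tree of nonempty cells. The root $\X$ has depth $0$, and
each cell is partitioned into $K\ge2$ children. Each cell contains a fixed
representative point. For $\nu>0$ and $\rho\in(0,1)$, put
\[
\delta_h=\nu\rho^h,\qquad h_0=\lfloor\log3/\log(1/\rho)\rfloor .
\]
A cell of depth $h$ is \emph{near-optimal} if the supremum of $f$ on it is at
least $f(\xs)-3\delta_h$. A \emph{width profile} is a sequence $N=(N_h)_{h\ge0}$
with $N_h=K^h$ for $h\le h_0$ and $N_h\le N_{h+1}\le KN_h$ for all $h$.

\begin{assumption}[Target function]\label{ass:f}
For every $h\ge0$, we have $f\ge f(\xs)-\delta_h$ on the cell of depth $h$ that
contains $\xs$, and at most $N_h$ cells of depth $h$ are near-optimal.
\end{assumption}

\begin{assumption}[Fidelities]\label{ass:fid}
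We have $\Phi\le\Psi$, where the envelope $\Psi:[1,\infty)\to[0,\infty]$ is
non-increasing and tends to $0$.
\end{assumption}

The \emph{class} $\theta=(\nu,\rho,N,\Psi)$ consists of all instances satisfying
both assumptions. We write $R(\pi,\theta)$ for the supremum of $r_\Lambda(\pi)$
over the class.

\paragraph{Parametric classes}
The classes of \citet{fiegel} are those with $N_h=\min(K^h,C\rho^{-dh})$, where
$0\le d\le\dmax=\log K/\log(1/\rho)$ and $C\ge C_{\min}=(K\rho^d)^{h_0}$, and
with one of three envelopes:
\[
\text{(a) }\Psi(c)=Ac^{-\alpha},\qquad
\text{(b) }\Psi(c)=Be^{-c^\beta/\sigma},\qquad
\text{(c) }\Psi(c)=\begin{cases}\infty&c<a,\\0&c\ge a.\end{cases}
\]
Here $A,\alpha,B,\beta,\sigma>0$ and $a\ge1$. We call these classes
\emph{parametric}. We put $\gamma=d/\dmax$, so that $\rho^{-d}=K^\gamma$. The
nine combinations of an envelope and a range of $d$ in Table~\ref{tab:price} are
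the \emph{regimes}.

For any envelope, let $\Gamma\in[0,\infty]$ be the least number such that
$\sum_{i>j}\Psi(2^i)\le\Gamma\,\Psi(2^j)$ for all $j\in\N=\{0,1,\dots\}$ with
$\Psi(2^j)<\infty$. It is finite in cases (a) and (b), where
$\Psi(2c)/\Psi(c)$ stays bounded away from $1$. It is zero in case (c).

\begin{definition}[Tasks and volume]
A \emph{task} is a triple of integers $(h,k,j)$ with $h\ge1$, $0\le k\le h$ and
$j\ge0$. Its \emph{weight} is $K^k2^j$. A \emph{plan} $D$ is a set of tasks, and
its \emph{volume} $V(D)$ is the sum of their weights. For a class $\theta$ and
$H\in\N$, let
\[
k_h=\lceil\log_KN_h\rceil,\qquad
j_h=\min\{j\in\N:\Psi(2^j)\le\delta_h\},\qquad
D_\theta(H)=\{(h,k_h,j_h):1\le h\le H\}.
\]
Finally, for $t\ge0$, let
\[
T_\theta(H)=V(D_\theta(H)),\qquad
H^*_\theta(t)=\max\{H\in\N:T_\theta(H)\le t\},\qquad
\eps_\theta(t)=\nu\rho^{H^*_\theta(t)}.
\]
\end{definition}

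The task $(h,k,j)$ stands for comparing $K^k$ cells of depth $h$ at cost $2^j$
each. Both $k_h$ and $j_h$ are non-decreasing in $h$. We will see that
$\eps_\theta$ is the minimax rate when $\theta$ is known.

For a parametric class and $h\ge1$, solving $\Psi(c)\le\delta_h$ gives
\begin{equation}\label{eq:kj}
\gamma h\le k_h\le\gamma h+\log_KC+1,\qquad
j_h=O(1)+\begin{cases}
h\log_2(1/\rho)/\alpha&\text{(a)},\\
(\log_2h)/\beta&\text{(b)},\\
0&\text{(c)}.
\end{cases}
\end{equation}
The $O(1)$ is uniform in $h$ and over compact sets of parameters. Summing the
weights and inverting gives the following orders, with constants depending on
$\theta$.
\begin{equation}\label{eq:T}
\begin{array}{lll}
\text{case}&T_\theta(H)&\eps_\theta(t)\\ \hline
\text{(a)}&\rho^{-(d+1/\alpha)H}&t^{-1/(d+1/\alpha)}\\
\text{(b)},\ d>0\quad&H^{1/\beta}\rho^{-dH}\quad&(t/\log^{1/\beta}t)^{-1/d}\\
\text{(b)},\ d=0&H^{1+1/\beta}&\exp(-\Theta(t^{\beta/(1+\beta)}))\\
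\text{(c)},\ d>0&\rho^{-dH}&t^{-1/d}\\
\text{(c)},\ d=0&H&\exp(-\Theta(t))
\end{array}
\end{equation}

\section{Lower bounds}

The first theorem says that a policy must pay for every task of every class on
which it performs well.

\begin{theorem}[The volume is necessary]\label{thm:lb}
Let $\mathcal F$ be any set of classes with $\rho\le\bar\rho<1$, and let
$b=1+\lfloor\log3/\log(1/\bar\rho)\rfloor$. Assign a depth $H_\theta\in\N$ to
each $\theta\in\mathcal F$. If a policy $\pi$ with budget $\Lambda$ satisfies
\[
R(\pi,\theta)<\tfrac{\rho}{8}\,\nu\rho^{H_\theta}
\qquad\text{for all }\theta=(\nu,\rho,N,\Psi)\in\mathcal F,
\]
then
\[
V\Big(\bigcup_{\theta\in\mathcal F}D_\theta(H_\theta)\Big)\le32K^b\Lambda .
\]
\end{theorem}

We now turn to the seven regimes in which $p(\Lambda)$ is unbounded. The
\emph{exponent vector} $\xi$ of such a regime has one or two coordinates. It
contains $\gamma$ if $0<d<\dmax$, it contains $\alpha$ in case (a), and it
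contains $\beta$ in case (b). All other parameters are fixed, so the policy may
depend on them. Let $\theta_\xi$ be the resulting class.

\begin{theorem}[The price is necessary]\label{thm:price}
Fix one of these seven regimes and a compact box $Q$ of exponent vectors on which
$C\ge C_{\min}$. There are $M$ and $\Lambda_0$ such that, for all
$\Lambda\ge\Lambda_0$, all $\kappa\ge1$ and every policy $\pi$ with budget
$\Lambda$, the set
\[
G=\Big\{\xi\in Q:\ R(\pi,\theta_\xi)<\tfrac{\rho^2}{8}\,
\eps_{\theta_\xi}\big(\kappa\Lambda/p(\Lambda)\big)\Big\}
\]
is contained in a Borel set of Lebesgue measure at most $M/\kappa$. The same
holds in each of the following variants.
\begin{enumerate}[label=(\roman*)]
\item In case (a), $\alpha$ is fixed and $\rho$ takes its place in $\xi$.
\item The supremum defining $R$ is restricted to identity links. Here we require
$C\ge2K^{\log8/\log(1/\rho)}$ on $Q$. When $0<d<\dmax$, we also let
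$\rho=\tau^{1-\gamma}$ vary with $\gamma$, for a fixed $\tau\in(0,1)$.
\end{enumerate}
\end{theorem}

If $Q$ has positive measure $|Q|$, take $\kappa>M/|Q|$. Then, at every large
budget, every policy has regret at least
$\frac{\rho^2}{8}\eps_{\theta_\xi}(\kappa\Lambda/p(\Lambda))$ for some $\xi\in Q$.

There is also a pointwise consequence. Given policies
$(\pi_\Lambda)_{\Lambda\in\N}$, for almost every $\xi$ there is a $\kappa$ such
that
\begin{equation}\label{eq:ae}
R(\pi_\Lambda,\theta_\xi)\ge\tfrac{\rho^2}{8}\,
\eps_{\theta_\xi}\big(\kappa\Lambda/p(\Lambda)\big)
\qquad\text{for infinitely many }\Lambda .
\end{equation}
Indeed, for each $\kappa$, the exceptional $\xi$ lie in the limit inferior of the
Borel sets of the theorem. By Fatou's lemma this set has measure at most
$M/\kappa$.

\paragraph{Ideas of the proof}
The proofs are in Appendix~\ref{app:lb}. We run the policy on one reference
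function with a single peak, whose level sets are disjoint shells. For a task
$(h,k,j)$, we hide a higher peak in one of about $K^k$ cells of a shell of index
about $h-k$. The new peak is visible only at costs above $2^{j-1}$. A suitable
link puts the modified function in the class that owns the task. To perform well
on that class, the policy must make about $K^k$ such queries in that shell
\emph{during the reference run}. These requirements add up, because the shells
are disjoint and the weights grow geometrically in $k$ and $j$.

For Theorem~\ref{thm:price}, a deep task determines $\gamma$ and $\alpha$ to
within $O(1/L)$. It determines $\beta$ to within $O(1/\log L)$, or $O(1/L)$ when
$d=0$. The price is the number of exponent vectors that can be told apart at this
resolution.

\paragraph{Link with the upper bounds}
Theorems~\ref{thm:ub} and~\ref{thm:free} below match Theorems~\ref{thm:lb}
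and~\ref{thm:price}. Variant (i) also explains an exception noted by
\citet{fiegel}. For $\alpha=1$, the \texttt{MFPDOO} algorithm of \citet{sen18}
loses only one logarithm, using identity links and a known bias function. With
unknown links, unknown smoothness and $0<d<\dmax$, variant (i) shows that two
logarithms are unavoidable even if $\Psi(c)=A/c$ is known.

\section{Algorithm}

Algorithm~\ref{alg}, which we call \alg, executes any finite plan $D$. If $D$ is
empty it returns the representative of the root. Otherwise, let $h_{\max}$ and
$J$ be the largest values of $h$ and $j$ in $D$, and let
\[
m(h,j)=\max\{K^k:(h,k,j')\in D\text{ for some }j'\ge j\},\qquad\max\emptyset=0 .
\]
A query \emph{at level $j$} is a query of cost $2^j$. To \emph{compare} points at
level $j$ is to query each of them at that level and keep one with the largest
value. The first $m$ entries of a shorter list are the whole list. Ties are
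broken in any fixed way.

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finite plan $D$ and a selection rule.
\STATE $\mathcal B(0,j)\gets(\X)$ for $0\le j\le J$, and
$\mathcal B(h,-1)\gets\emptyset$ for $1\le h\le h_{\max}$.
\FOR{$h=1,\dots,h_{\max}$}
\FOR{$j=0,\dots,J$}
\STATE Let $\mathcal B(h,j)$ consist of the children of the first $m(h,j)$ cells
of $\mathcal B(h-1,j)$ and of the first $K\,m(h,j)$ cells of $\mathcal B(h,j-1)$,
without repetitions.
\STATE Query their representatives at level $j$, and sort $\mathcal B(h,j)$ by
decreasing value.
\ENDFOR
\ENDFOR
\STATE For $0\le j\le J$, let $\hat x_j$ be the best point queried at level $j$
(the representative of the root if there is none).
\STATE \textbf{Output} the point that the selection rule chooses among
$\hat x_0,\dots,\hat x_J$.
\end{algorithmic}
\end{algorithm}

\paragraph{Selection rules}
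\kometo{} compares all its candidates at the top level. Here this would cost
$(J+1)2^J$, which can exceed $V(D)$ by a logarithmic factor. We use one of two
cheaper rules.
\begin{itemize}
\item \emph{Ladder.} Start from $\hat x_0$. For $j=1,\dots,J$, compare the
current point with $\hat x_j$ at level $j$. Output the last winner.
\item \emph{Two rounds.} Let $i_0=0$ and $i_{u+1}=i_u+2^{i_u}$. For each $u$ with
$i_u\le J$, compare the group $\{\hat x_j:i_u\le J-j<i_{u+1}\}$ at level $J-i_u$.
Then compare the group winners at level $J$.
\end{itemize}

\paragraph{The parameter-free plan}
Let $\Lambda\ge4$ and $L=\log_2\Lambda$. For $S\ge1$ and $n\in\N$, put
\[
\mu_S(n)=\frac{S}{(S+n)(S+n+1)},\qquad
v=\tfrac13\big(\mu_1+\mu_{\log_2L}+\mu_L\big).
\]
Each $\mu_S$ sums to $1$ by telescoping, and gives mass of order $1/S$ to every
$n=O(S)$. Define
\[
w(h,k,j)=\max\Big\{v(h-k)\,v(j),\ \ v(h)\,v(k),\ \
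\tfrac1h\,v\big(\lfloor\log_2\tfrac\Lambda h\rfloor\big)\,v(k)\Big\}
\]
for $h\le\Lambda$, and
\[
D_\Lambda=\Big\{\text{tasks }(h,k,j):\ h\le\Lambda,\quad
2^j\le\frac{\Lambda}{4L},\quad K^k2^j\le\frac{\Lambda\,w(h,k,j)}{48K}\Big\}.
\]
We write $\pi^\circ_\Lambda$ for \alg{} run on $D_\Lambda$ with the two-round
rule. It depends only on $\Lambda$ and the partitioning.

The first term of $w$ serves the regimes with $d>0$, and the other two serve
$d=0$. The part of the third term coming from $\mu_1$ is essentially a schedule
that \citet{fiegel} propose for exact evaluations with $d=0$.

\section{Theoretical guarantees}

The proofs for this section are in Appendix~\ref{app:ub}. We start with the
budget. Here $\log^*J$ is the number of times $\log_2$ must be applied to $J$ to
reach a value at most $1$.

\begin{proposition}[Budget use]\label{prop:budget}
\alg{} spends at most $6K\,V(D)$ with the ladder, and at most
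$(6K+2\log^*J)\,V(D)$ with two rounds. The policy $\pi^\circ_\Lambda$ spends at
most $\Lambda$.
\end{proposition}

\begin{theorem}[The volume is sufficient]\label{thm:ub}
Let $D$ be a finite plan. For every class $\theta$ and every $H\in\N$ with
$D_\theta(H)\subseteq D$,
\[
R(\alg,\theta)\le\begin{cases}
(3+2\Gamma)\,\nu\rho^H&\text{with the ladder},\\
7\,\nu\rho^H&\text{with two rounds}.
\end{cases}
\]
If $D=D_\theta(H)$, the ladder gives $3\nu\rho^H$ for every envelope.
\end{theorem}

Taking $D=\bigcup_\theta D_\theta(H_\theta)$ gives the converse of
Theorem~\ref{thm:lb}. With the ladder, the two budgets differ by a factor
depending only on $K$ and $\bar\rho$, and the two regrets by a factor depending
only on $\rho$ and $\Gamma$. Neither factor depends on the number of classes or
on the targets.

The next theorem is our improvement of Theorem~3 of \citet{fiegel}.

\begin{theorem}[Parameter-free upper bounds]\label{thm:free}
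Let $\Lambda\ge4$.
\begin{enumerate}[label=(\roman*)]
\item For every parametric class $\theta$ there is $\kappa_\theta>0$ such that,
for all large enough $\Lambda$,
\[
R(\pi^\circ_\Lambda,\theta)\le
7\,\eps_\theta\big(\kappa_\theta\Lambda/p(\Lambda)\big).
\]
\item For every class $\theta$ and every $H$ with
$10800\,K L^2\,H\,K^{k_H}2^{j_H}\le\Lambda$, we have
$R(\pi^\circ_\Lambda,\theta)\le7\nu\rho^H$.
\end{enumerate}
\end{theorem}

Up to a factor $O(K)$ in the budget, the condition in (ii) is the one under which
\kometo{} is shown to reach depth $H$ \citep[Lemma~7]{fiegel}. The finite-budget
guarantees of \kometo{} are therefore retained, up to constants that do not
depend on the class. Substituting \eqref{eq:T} into (i) gives explicit rates.

\begin{corollary}[Adaptive rates]\label{cor:rates}
On parametric classes, the regret of $\pi^\circ_\Lambda$ is at most of the
following order.
\[
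\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
&d=0&0<d<\dmax&d=\dmax\\ \hline
\text{\rm(a)}&(\Lambda/L)^{-\alpha}&(\Lambda/L^2)^{-1/(d+1/\alpha)}
&(\Lambda/L)^{-1/(d+1/\alpha)}\\
\text{\rm(b)}&\exp\big(-\Theta((\Lambda/L)^{\beta/(1+\beta)})\big)
&\big(\Lambda/(L^{1+1/\beta}\log L)\big)^{-1/d}&(\Lambda/L^{1/\beta})^{-1/d}\\
\text{\rm(c)}&\exp(-\Theta(\Lambda))&(\Lambda/L)^{-1/d}&\Lambda^{-1/d}
\end{array}
\]
\end{corollary}

Seven of these rates are optimal in the sense of Theorem~\ref{thm:price} and
\eqref{eq:ae}. The two with $p=1$ are minimax optimal, by part (i) of the next
result.

\begin{corollary}[Known classes and arbitrary policies]\label{cor:minimax}
Let $\bar\rho$ and $b$ be as in Theorem~\ref{thm:lb}.
\begin{enumerate}[label=(\roman*)]
\item For every class with $\rho\le\bar\rho$ and every budget $\Lambda$,
\[
\tfrac{\rho^2}{8}\,\eps_\theta(32K^b\Lambda)\ \le\ \inf_\pi R(\pi,\theta)\ \le\
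3\,\eps_\theta\big(\Lambda/(6K)\big).
\]
\item For every policy $\pi$ with budget $\Lambda$, there is a plan on which
\alg{} with the ladder spends at most $192K^{b+1}\Lambda$ and satisfies
\[
R(\alg,\theta)\le8(3+2\Gamma)\rho^{-2}\,R(\pi,\theta)
\]
simultaneously for all classes with $\rho\le\bar\rho$.
\end{enumerate}
\end{corollary}

In case (b) with $d>0$, part (i) raises the lower bound of \citet{fiegel} from
$\Lambda^{-1/d}$ to the exact order $(\Lambda/\log^{1/\beta}\Lambda)^{-1/d}$.
Part (ii) shows that randomizing, using numerical values, or letting the
allocation depend on the data improves worst-case guarantees by constant factors
at most, on classes with finite $\Gamma$.

\section{Discussion}

\paragraph{Slowly decaying bias}
For families on which $\Gamma$ is infinite or unbounded, the two-round rule
matches Theorem~\ref{thm:lb} only up to a factor $\log^*J$ in the budget. This
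factor comes from the final selection alone, and we do not know whether it is
necessary. It does not affect Table~\ref{tab:price} or
Corollary~\ref{cor:minimax}(i).

\paragraph{Identity links}
Theorem~\ref{thm:lb} uses the freedom to choose the links. With identity links
the prices of full adaptation are unchanged, by Theorem~\ref{thm:price}(ii).
Partial knowledge, such as the value of $\rho$, may then be more useful, and we
do not characterize arbitrary families in that model.

\paragraph{Constants}
We have not optimized the constants, and we report no experiments. In the two
regimes with exponentially small regret, a constant factor in the budget is a
constant factor in the exponent, which we do not determine.

\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2019)]{bartlett}
P.~L. Bartlett, V.~Gabillon and M.~Valko. A simple parameter-free and adaptive
approach to optimization under a minimal local smoothness assumption.
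\emph{ALT}, 2019. arXiv:1810.00997.

\bibitem[de~Montbrun and Gerchinovitz(2024)]{montbrun}
\'E.~de Montbrun and S.~Gerchinovitz. Certified multi-fidelity zeroth-order
optimization. \emph{SIAM/ASA Journal on Uncertainty Quantification},
12(4):1135--1164, 2024.

\bibitem[Feng et~al.(2023)]{feng}
Y.~Feng, W.~Luo, Y.~Huang and T.~Wang. A Lipschitz bandits approach for
continuous hyperparameter optimization. arXiv:2302.01539, 2023.

\bibitem[Fiegel et~al.(2020)]{fiegel}
C.~Fiegel, V.~Gabillon and M.~Valko. Adaptive multi-fidelity optimization with
fast learning rates. \emph{AISTATS}, PMLR 108:3493--3502, 2020.
arXiv:2604.16239.

\bibitem[Grill et~al.(2015)]{grill}
J.-B. Grill, M.~Valko and R.~Munos. Black-box optimization of noisy functions
with unknown smoothness. \emph{NeurIPS}, 2015.

\bibitem[Hadiji(2019)]{hadiji}
H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits.
\emph{NeurIPS}, 2019.

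\bibitem[Jamieson and Talwalkar(2016)]{jamieson}
K.~Jamieson and A.~Talwalkar. Non-stochastic best arm identification and
hyperparameter optimization. \emph{AISTATS}, 2016.

\bibitem[Karnin et~al.(2013)]{karnin}
Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed
bandits. \emph{ICML}, 2013.

\bibitem[Li et~al.(2018)]{li}
L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh and A.~Talwalkar. Hyperband: A
novel bandit-based approach to hyperparameter optimization. \emph{JMLR}, 18,
2018.

\bibitem[Locatelli and Carpentier(2018)]{locatelli}
A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $\mathcal X$-armed
bandits. \emph{COLT}, 2018.

\bibitem[Luby et~al.(1993)]{luby}
M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms.
\emph{Information Processing Letters}, 47(4):173--180, 1993.

\bibitem[Munos(2011)]{munos}
R.~Munos. Optimistic optimization of a deterministic function without the
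knowledge of its smoothness. \emph{NeurIPS}, 2011.

\bibitem[Rissanen(1984)]{rissanen}
J.~Rissanen. Universal coding, information, prediction, and estimation.
\emph{IEEE Transactions on Information Theory}, 30(4):629--636, 1984.

\bibitem[Sen et~al.(2018)]{sen18}
R.~Sen, K.~Kandasamy and S.~Shakkottai. Multi-fidelity black-box optimization
with hierarchical partitions. \emph{ICML}, 2018.

\bibitem[Sen et~al.(2019)]{sen19}
R.~Sen, K.~Kandasamy and S.~Shakkottai. Noisy blackbox optimization with
multi-fidelity queries: A tree search approach. \emph{AISTATS}, 2019.
arXiv:1810.10482.
\end{thebibliography}

\appendix

\section{Proofs of the lower bounds}\label{app:lb}

For $x,x'\in\X$, let $\ell(x,x')\in\N\cup\{\infty\}$ be the supremum of the
depths at which $x$ and $x'$ lie in the same cell. We use $q^\infty=0$ for
$0<q<1$, so that $\delta_\infty=0$. Fix $x_0\in\X$ and define the disjoint
\emph{shells}
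\[
S_s=\{x:\ell(x,x_0)=s\},\qquad s\in\N .
\]
For $h\ge s$, the shell $S_s$ is a union of $(K-1)K^{h-s}$ cells of depth $h+1$.

Given a point $\xs$, we write $P_u$ for the cell of depth $u$ containing it, and
$\Delta(x)=f(\xs)-f(x)$. If $\xs\in S_s$, then
\begin{equation}\label{eq:ultra}
P_s=\{x:\ell(x,x_0)\ge s\},\qquad
\ell(x,\xs)=\ell(x,x_0)\ \text{ for }x\notin P_s .
\end{equation}

Fix a policy $\pi$ with budget $\Lambda$ and a \emph{reference function}
$\varphi:\X\to\mathbb R$. In the \emph{reference run}, every query $(x,c)$ is
answered by $\varphi(x)$. Let $n(s,j)$ be the expected number of queries in this
run with $x\in S_s$ and $c>2^{j-1}$.

\begin{definition}
Let $0\le s\le h$. A class $\theta$ \emph{hides at $(s,h)$} if, for every
$\xs\in S_s$, it contains an instance with maximizer $\xs$ such that
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item $f_c(x)=\varphi(x)$ unless both $x\in P_{h+1}$ and $c>2^{j_h-1}$;
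\item $\Delta(x)\ge\delta_{h+1}/2$ for all $x\notin P_{h+2}$.
\end{enumerate}
\end{definition}

The first two lemmas hold for any reference function.

\begin{lemma}\label{lem:test}
If $\theta$ hides at $(s,h)$ and $R(\pi,\theta)<\delta_{h+1}/8$, then
$n(s,j_h)>K^{h-s}/4$.
\end{lemma}

\begin{proof}
Suppose that $n(s,j_h)\le K^{h-s}/4$. Draw $\xs$ uniformly among the
representatives of the cells of depth $h+2$ in $S_s$, independently of the random
seed of $\pi$. Run $\pi$ on the corresponding instance with the same seed as in
the reference run.

The cell $P_{h+1}$ is uniform among at least $K^{h-s}$ cells and is independent
of the reference run. So the reference run queries it at a cost above
$2^{j_h-1}$ with probability at most $n(s,j_h)/K^{h-s}\le1/4$. The cell $P_{h+2}$
is uniform among at least two cells, so it contains the output of the reference
run with probability at most $1/2$.

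With probability at least $1/4$, neither event occurs. Then the two runs coincide
by (H1), and $\Delta(x_\Lambda)\ge\delta_{h+1}/2$ by (H2). The regret averaged
over $\xs$ is thus at least $\delta_{h+1}/8$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
Let $b\in\N$ and let $D$ be a plan. Suppose that every $(h,k,j)\in D$ satisfies
$n(s,j)>K^{h-s}/4$ for $s=h-(k-b)_+$. Then $V(D)\le32K^b\Lambda$.
\end{lemma}

\begin{proof}
Group the tasks by the pair $(s,j)$. Within a group, $k$ determines $h$, so the
values of $k$ are distinct. Each satisfies $K^k\le K^bK^{h-s}<4K^bn(s,j)$. A sum
of distinct powers of $K$ is at most twice its largest term, so
\[
V(D)\le8K^b\sum_{s,j}2^j\,n(s,j).
\]
A query of cost $c$ lies in at most one shell, and
$\sum_{j\in\N:\,2^{j-1}<c}2^j\le4c$. Hence $\sum_{s,j}2^jn(s,j)\le4\Lambda$.
\end{proof}

We now show that a single reference function works for all classes.

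\begin{lemma}\label{lem:hide}
Let $\varphi(x)=-2^{-\ell(x,x_0)}$. A class hides at $(s,h)$ whenever
$0\le s\le h$ and $N_{h+h_0}\ge K^{h-s+h_0}$.
\end{lemma}

\begin{proof}
Fix $\xs\in S_s$ and put $U=P_{h+1}\subseteq S_s$. Since $3\rho^{h_0+1}<1$, we
can choose $\delta'$ with
\[
\max(\delta_{h+1},\,3\delta_{h+h_0+1})<\delta'<\delta_h .
\]
Let $g$ be a piecewise affine increasing bijection of $\mathbb R$ with
\[
g(-2^{-t})=-\delta_t\quad(0\le t<s),\qquad g(-2^{-s})=-\delta_h,\qquad
g(0)=-\delta'.
\]
It exists because these finitely many prescribed values are strictly increasing.
Define
\[
f(x)=\begin{cases}-\delta_{\ell(x,\xs)}&x\in U,\\ g(\varphi(x))&x\notin U,
\end{cases}
\qquad
f_c=\begin{cases}\varphi&c\le2^{j_h-1},\\ g^{-1}\circ f&c>2^{j_h-1},\end{cases}
\qquad g_c=g .
\]
Property (H1) is immediate. We have $f(\xs)=0$, and \eqref{eq:ultra} gives
\begin{equation}\label{eq:gap}
\delta'\le\Delta\le\delta_h\ \text{ on }P_s\setminus U,\qquad
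\Delta(x)=\delta_{\ell(x,\xs)}\ \text{ elsewhere}.
\end{equation}
Thus $\xs$ is a maximizer and (H2) holds. It remains to check the two
assumptions.

\emph{Fidelities.} For $c>2^{j_h-1}$ the bias is zero. If $1\le c\le2^{j_h-1}$,
then $j_h\ge1$, and $\Psi(c)\ge\Psi(2^{j_h-1})>\delta_h$ by the minimality of
$j_h$. The functions $f$ and $g\circ\varphi$ differ only on $U$, where
$g\circ\varphi=-\delta_h$ and $-\delta_{h+1}\le f\le0$. So the bias is at most
$\delta_h<\Psi(c)$.

\emph{Smoothness.} On $P_s\setminus U$ we have $\ell(x,\xs)\le h$. By
\eqref{eq:gap}, $\Delta(x)\le\delta_{\ell(x,\xs)}$ everywhere, so
$\Delta\le\delta_t$ on $P_t$ for all $t$.

\emph{Near-optimal cells of depth $t$.} If $t\le h_0$, then $N_t=K^t$ and there
is nothing to prove. Otherwise let $u=t-h_0\ge1$, and note that
$\delta_{u-1}>3\delta_t$. We apply \eqref{eq:gap} in three cases.
\begin{itemize}
\item If $u\le s$, then $\Delta\ge\delta_{u-1}>3\delta_t$ outside $P_u$. All
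near-optimal cells lie in $P_u$, so there are at most $K^{h_0}\le N_t$ of them.
\item If $u\ge h+1$, then $\delta'>3\delta_t$. So
$\Delta\ge\min(\delta',\delta_{u-1})>3\delta_t$ outside $P_u$, and the same count
applies.
\item If $s<u\le h$, then $\Delta\ge\delta_{u-1}>3\delta_t$ outside $P_s$. There
are at most $K^{t-s}$ near-optimal cells. Since $t\le h+h_0$, we have
$N_t\ge K^{t-h-h_0}N_{h+h_0}\ge K^{t-s}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Use the reference function of Lemma~\ref{lem:hide}. Take $\theta\in\mathcal F$
and $1\le h\le H_\theta$, and let $s=h-(k_h-b)_+\in[0,h]$. If $k_h\le b$, then
$K^{h-s+h_0}=N_{h_0}\le N_{h+h_0}$. Otherwise, since $b\ge h_0+1$,
\[
K^{h-s+h_0}\le K^{k_h-1}<N_h\le N_{h+h_0}.
\]
In both cases $\theta$ hides at $(s,h)$. Moreover
$R(\pi,\theta)<\delta_{H_\theta+1}/8\le\delta_{h+1}/8$, so Lemma~\ref{lem:test}
gives $n(s,j_h)>K^{h-s}/4$. This covers every task in the union, and
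Lemma~\ref{lem:count} concludes.
\end{proof}

For identity links we need a second construction.

\begin{lemma}\label{lem:identity}
Consider a parametric class with $C\ge2K^r$, where $r=\log8/\log(1/\rho)$. If
$\gamma<1$, let $\tau=\rho^{1/(1-\gamma)}$ and
$\varphi(x)=-\frac\nu2\tau^{\ell(x,x_0)}$. If $\gamma=1$, let $\varphi=0$. Then
the class hides at $(s,h)$, using identity links only, whenever
$(1-\gamma)h\le s\le h$.
\end{lemma}

\begin{proof}
Fix $\xs\in S_s$ and put $U=P_{h+1}$. Let $f=\varphi$ outside $U$, and
$f(x)=(\delta_h-\delta_{\ell(x,\xs)})/2$ on $U$. Let $f_c=\varphi$ for
$c\le2^{j_h-1}$, and $f_c=f$ otherwise. Then
\[
\Delta(x)=\delta_{\ell(x,\xs)}/2\ \text{ on }U,\qquad
\Delta=\delta_h/2-\varphi\ \text{ outside }U .
\]
So $\xs$ is a maximizer, and (H1) and (H2) hold.

If $\gamma<1$, then $\tau\le\rho$ and $\tau^s\le\rho^h$. With \eqref{eq:ultra},
this gives $-\varphi\le\delta_h/2$ on $P_s$, and
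$-\varphi(x)\le\delta_{\ell(x,\xs)}/2$ outside $P_s$. These two bounds are
trivial if $\gamma=1$. They imply $\Delta(x)\le\delta_{\ell(x,\xs)}$ everywhere,
which is the smoothness condition. They also imply $0\le f-\varphi\le\delta_h$ on
$U$, so Assumption~\ref{ass:fid} holds as in Lemma~\ref{lem:hide}.

We finally count the near-optimal cells of depth $t$. If $\gamma=1$, then
$N_t=K^t$, so assume $\gamma<1$. A near-optimal cell contains a point $x$ with
$\Delta(x)<4\delta_t=\frac\nu2\rho^{t-r}$. If $x\in U$, this forces
$\ell(x,\xs)\ge t-r$. Otherwise it forces $\ell(x,x_0)\ge(1-\gamma)(t-r)$. For
any point $x'$ and any real $u\le t$, at most $K^{t-u}$ cells of depth $t$ meet
$\{x:\ell(x,x')\ge u\}$. The count is therefore at most
$K^r+K^{\gamma t+r}\le CK^{\gamma t}$. It is also at most $K^t$, hence at most
$N_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
All implicit constants depend only on $Q$ and the fixed parameters. Put
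$t=\kappa\Lambda/p(\Lambda)$, and take $\Lambda_0$ large enough that
$t\ge\sqrt\Lambda$ for all $\kappa\ge1$. Let $H_\xi=H^*_{\theta_\xi}(t)+1$, so
that $T_{\theta_\xi}(H_\xi)>t$.

\emph{Step 1: the tasks of $G$ have small volume.}
For $\xi\in G$ we have $R(\pi,\theta_\xi)<\delta_{H_\xi+1}/8$. By
Theorem~\ref{thm:lb}, the plan $D=\bigcup_{\xi\in G}D_{\theta_\xi}(H_\xi)$
satisfies
\begin{equation}\label{eq:VG}
V(D)=O(\Lambda).
\end{equation}
In variant (ii) we obtain \eqref{eq:VG} from Lemma~\ref{lem:identity} instead.
Its reference function is the same for all $\xi\in Q$. Take
$b=1+\lceil\log_KC\rceil$. By \eqref{eq:kj}, $s=h-(k_h-b)_+$ satisfies
$(1-\gamma)h\le s\le h$, so $\theta_\xi$ hides at $(s,h)$ with identity links.
The proof of Lemma~\ref{lem:test} uses only the hiding instances, so
Lemmas~\ref{lem:test} and~\ref{lem:count} give \eqref{eq:VG}.

\emph{Step 2: deep tasks carry half of the weight.}
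For $\xi\in Q$, let $E_\xi$ be the set of tasks of $D_{\theta_\xi}(H_\xi)$ with
$h\ge H_\xi/2$. The weights are non-decreasing in $h$, so $V(E_\xi)>t/2$. By
\eqref{eq:kj}, $T_{\theta_\xi}(H)\le e^{O(H)}$, and therefore $H_\xi=\Omega(L)$.
In case (b) with $d=0$ we have $T_{\theta_\xi}(H)=O(H^{1+1/\beta})$, and
therefore $\log H_\xi=\Omega(L)$.

\emph{Step 3: a deep task serves few exponents.}
Suppose that a task $e=(h,k,j)$ lies in both $E_\xi$ and $E_{\xi'}$. Then
$h=\Omega(L)$, and \eqref{eq:kj} gives the following.
\begin{itemize}
\item We have $|\gamma-\gamma'|=O(1/h)=O(1/L)$.
\item In case (a), $|\log(1/\rho)/\alpha-\log(1/\rho')/\alpha'|=O(1/L)$. In
variant (i) this yields $|\rho-\rho'|=O(1/L)$. Otherwise $\rho$ is constant or a
Lipschitz function of $\gamma$, and it yields $|\alpha-\alpha'|=O(1/L)$.
\item In case (b), $|\beta-\beta'|=O(1/\log h)$. This is always $O(1/\log L)$,
and it is $O(1/L)$ when $d=0$.
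\end{itemize}
In each of the seven regimes, the product of these bounds over the coordinates of
$\xi$ is $O(1/p(\Lambda))$. So $\{\xi\in Q:e\in E_\xi\}$ lies in a possibly empty
box $Q_e$ of measure $O(1/p(\Lambda))$.

\emph{Step 4: conclusion.}
Let $F(\xi)=\sum_{e=(h,k,j)\in D}K^k2^j\,\mathbf 1\{\xi\in Q_e\}$. For $\xi\in G$
we have $E_\xi\subseteq D$, so $F(\xi)>t/2$. By \eqref{eq:VG} and Step~3,
$\int F=O(\Lambda/p(\Lambda))=O(t/\kappa)$. By Markov's inequality, the Borel set
$\{F>t/2\}$ has measure $O(1/\kappa)$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:ub}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
An empty plan costs nothing, so assume $D\ne\emptyset$. For $h\ge1$, the list
$\mathcal B(h,j)$ has at most $2K\,m(h,j)$ cells. The two loops therefore cost at
most
\[
2K\sum_{h,j}2^jm(h,j)\le2K\sum_{(h,k,j')\in D}K^k\sum_{j\le j'}2^j\le4K\,V(D).
\]
Note that $2^J\le V(D)$. The ladder costs at most
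$\sum_{j=1}^J2\cdot2^j\le4V(D)$. In the two-round rule, group $u$ has at most
$2^{i_u}$ points, so it costs at most $2^J$ in each round. Since
$i_{u+1}\ge2^{i_u}$, there are at most $2+\log^*J$ groups. As $4\le2K$, the first
two claims follow.

For $D_\Lambda$, put $W=\Lambda/(48K)$. Consider the tasks with
$K^k2^j\le Wv(h-k)v(j)$. For fixed $(h-k,j)$ they have distinct values of $k$, so
their weights sum to at most $2Wv(h-k)v(j)$. Their total volume is at most $2W$.

For the other two terms of $w$, fix $(h,k)$ and sum over $j$ in the same way.
Each term contributes at most $2W$, because $v$ sums to $1$ and
\[
\sum_{1\le h\le\Lambda}\frac{v(\lfloor\log_2(\Lambda/h)\rfloor)}{h}
=\sum_{i\ge0}v(i)\sum_{\Lambda2^{-i-1}<h\le\Lambda2^{-i}}\frac1h\le1 .
\]
Here each inner sum is at most $1$: if its first index is $n$, it has at most $n$
terms. Hence $V(D_\Lambda)\le6W=\Lambda/(8K)$, and the loops cost at most
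$\Lambda/2$. Finally $2^J\le\Lambda/(4L)$, and there are at most $J+1\le L$
groups. The selection thus costs at most $2L\cdot2^J\le\Lambda/2$.
\end{proof}

\begin{lemma}\label{lem:beam}
Suppose that $H\ge1$ and $D_\theta(H)\subseteq D$. On every instance of $\theta$
and for all $0\le h\le H$, the cell $P_h$ containing $\xs$ is among the first
$K^{k_h}$ cells of $\mathcal B(h,j_h)$.
\end{lemma}

\begin{proof}
For $h=0$ the list contains only the root, since $j_0\le j_1\le J$. Let
$1\le h\le H$ and assume the claim for $h-1$. As $(h,k_h,j_h)\in D$,
\[
m(h,j)\ge K^{k_h}\ge K^{k_{h-1}}\ge N_{h-1}\qquad\text{for all }j\le j_h .
\]
In particular, $\mathcal B(h,j_{h-1})$ contains the children of $P_{h-1}$, and
hence $P_h$.

Suppose that $P_h\in\mathcal B(h,j)$ with $j_{h-1}\le j\le j_h$. Let $x$ be the
representative of a cell ranked no later than $P_h$ in this list. By
\eqref{eq:compare} and Assumption~\ref{ass:f},
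\begin{equation}\label{eq:rank}
f(x)\ge f(\xs)-\delta_h-2\Psi(2^j).
\end{equation}
If $j<j_h$, we use $\Psi(2^j)\le\delta_{h-1}$. Then \eqref{eq:rank} shows that
the parent of this cell is near-optimal at depth $h-1$. So the rank of $P_h$ is
at most $KN_{h-1}\le K\,m(h,j+1)$, and $P_h\in\mathcal B(h,j+1)$.

Repeating this step gives $P_h\in\mathcal B(h,j_h)$. At that level
$\Psi(2^{j_h})\le\delta_h$, so \eqref{eq:rank} shows that every cell ranked no
later than $P_h$ is near-optimal at depth $h$. The rank of $P_h$ is at most
$N_h\le K^{k_h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Write $\Delta=f(\xs)-f$. If $H=0$, every point has $\Delta\le\nu$. Let $H\ge1$.
By Lemma~\ref{lem:beam}, the representative of $P_H$ was queried at level $j_H$,
and it has $\Delta\le\delta_H$. By \eqref{eq:compare}, every point whose value at
level $j_H$ is at least as large has $\Delta\le3\delta_H$. This applies to
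$\hat x_{j_H}$, and to the point that the ladder holds after level $j_H$.

Each later step $j$ of the ladder increases $\Delta$ by at most $2\Psi(2^j)$. Its
output therefore satisfies
\[
\Delta\le3\delta_H+2\sum_{j=j_H+1}^J\Psi(2^j)\le(3+2\Gamma)\delta_H .
\]
If $D=D_\theta(H)$, then $J=j_H$ and the sum is empty.

In the two-round rule, the group of $\hat x_{j_H}$ is compared at a level at
least $j_H$, and so are the group winners. Each round loses at most $2\delta_H$,
so the output has $\Delta\le7\delta_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Theorem~\ref{thm:ub}, it suffices to show that
$D_\theta(H)\subseteq D_\Lambda$ for the relevant depth $H$.

(i) Let $0<\kappa\le1/4$, $t=\kappa\Lambda/p(\Lambda)$ and $H=H^*_\theta(t)$. Fix
$1\le h\le H$, and write $w=w(h,k_h,j_h)$. Implicit constants depend on $\theta$
and $K$, but not on $\kappa$, $\Lambda$ or $h$. Since $T_\theta(h)\le t$, we have
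$h\le t\le\Lambda$ and $K^{k_h}2^{j_h}\le t$.

We first check that $2^{j_h}\le\Lambda/(4L)$ for large $\Lambda$. In case (a)
this follows from $p(\Lambda)\ge L$. In case (b), \eqref{eq:kj} gives
$h^{1+1/\beta}=O(T_\theta(h))=O(\Lambda)$, so
$2^{j_h}=O(\Lambda^{1/(1+\beta)})$. In case (c), $j_h$ is constant.

It remains to prove, for small enough $\kappa$, that
\begin{equation}\label{eq:need}
K^{k_h}2^{j_h}\le\Lambda w/(48K).
\end{equation}
A sufficient condition is $w=\Omega(1/p(\Lambda))$. Recall that
$v(n)=\Omega(1/S)$ whenever $n=O(S)$ and $S\in\{1,\log_2L,L\}$.

\emph{Case $d>0$.} Here $T_\theta$ grows exponentially, so $h=O(L)$ and
$v(h-k_h)=\Omega(1/L)$. If $d=\dmax$, then $k_h=h$ and $v(h-k_h)=\Omega(1)$. By
\eqref{eq:kj}, $j_h$ is $O(L)$, $O(\log L)$ or $O(1)$ in cases (a), (b) and (c).
So $v(j_h)$ is respectively $\Omega(1/L)$, $\Omega(1/\log L)$ or $\Omega(1)$. In
all six regimes, $w\ge v(h-k_h)v(j_h)=\Omega(1/p(\Lambda))$.

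In the three remaining cases $d=0$, so $k_h=O(1)$ and $v(k_h)=\Omega(1)$.

\emph{Case (a), $d=0$.} Again $h=O(L)$, so $w\ge v(h)v(k_h)=\Omega(1/L)$.

\emph{Case (b), $d=0$.} The third term of $w$ is $\Omega(1/(hL))$. By
\eqref{eq:kj} and \eqref{eq:T},
$hK^{k_h}2^{j_h}=O(T_\theta(h))=O(\kappa\Lambda/L)$. This gives \eqref{eq:need}
for small $\kappa$.

\emph{Case (c), $d=0$.} The left side of \eqref{eq:need} is $O(1)$. Let
$y=\Lambda/h\ge1/\kappa$. The third term of $w$ and the bound $v\ge\mu_1/3$ give
$\Lambda w=\Omega\big(y/(2+\log_2y)^2\big)$. This tends to infinity with $y$, so
\eqref{eq:need} holds for small $\kappa$.

(ii) Let $1\le h\le H$. The hypothesis and the monotonicity of $k_h$ and $j_h$
give $h\le\Lambda$, $k_h\le L$ and $2^{j_h}\le\Lambda/(4L)$. For $n\le L$ we have
$v(n)\ge1/(3(4L+2))\ge1/(15L)$, since $L\ge2$. The third term of $w$ is thus at
least $1/(225hL^2)$. As $48\cdot225=10800$, the hypothesis implies
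\eqref{eq:need}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Substitute $t=\kappa_\theta\Lambda/p(\Lambda)$ in \eqref{eq:T}, use
$\log t=\Theta(L)$, and apply Theorem~\ref{thm:free}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
(i) For the upper bound, run \alg{} with the ladder on
$D_\theta(H^*_\theta(\Lambda/(6K)))$, and apply Proposition~\ref{prop:budget} and
Theorem~\ref{thm:ub}. For the lower bound, let $H=H^*_\theta(32K^b\Lambda)$. If
$R(\pi,\theta)<\delta_{H+2}/8$, then Theorem~\ref{thm:lb} with
$\mathcal F=\{\theta\}$ gives $T_\theta(H+1)\le32K^b\Lambda$. This contradicts
the definition of $H$.

(ii) By (i), $R(\pi,\theta)>0$. Let $H_\theta$ be the least $H\in\N$ with
$R(\pi,\theta)\ge\delta_{H+2}/8$. If $H_\theta\ge1$, then
$R(\pi,\theta)<\delta_{H_\theta+1}/8$. If $H_\theta=0$, the class contributes no
task. By Theorem~\ref{thm:lb}, the plan $D=\bigcup_\theta D_\theta(H_\theta)$ has
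volume at most $32K^b\Lambda$, and in particular it is finite.
Proposition~\ref{prop:budget} bounds its cost by $192K^{b+1}\Lambda$. By
Theorem~\ref{thm:ub},
\[
R(\alg,\theta)\le(3+2\Gamma)\,\delta_{H_\theta}
\le8(3+2\Gamma)\rho^{-2}R(\pi,\theta).\qedhere
\]
\end{proof}

\end{document}
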